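# The Cost of Flattening a Tree: A Dichotomy between Structured and Flat Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a tree is a better input for a neural network than an equivalent string. Trees may contain irrelevant nodes, and we call a concept *structural* if it is not determined by the pre-order sequence of the relevant labels. We prove that every structural concept requires $2^{\Omega(\sqrt L)}$ steps of noisy gradient descent on strings of length $L$, whatever the size of the network. The bound holds for all fully connected networks reading bracket strings. For prefix notation it holds for every architecture with randomly initialized symbol embeddings, including recurrent networks and transformers. The exponent $1/2$ is optimal. Under a standard lattice assumption, no polynomial-time training rule with the same symmetry succeeds either. In contrast, recursive networks learn every finite-state concept in a number of steps independent of $L$, and so do recurrent networks when the concept is not structural.

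## 1 Introduction

A labeled tree can be given to a neural network in two ways. A recursive network takes the tree itself and computes one state per node. A feedforward or sequence network takes a string from which the tree can be recovered. Gori, Frasconi and Sperduti [6] conjectured that the first choice reduces the time needed for learning. Their evidence was a set of conditions for the absence of local minima in recursive networks, and experiments have since found an advantage for tree models [4]. They gave no lower bound for flat representations and did not characterize the concepts that benefit. We address both questions.

A learner that is allowed to do anything can parse the string, so a separation must rest on what standard networks do not know at the outset. A fully connected network with random weights does not know the order of its inputs. A sequence model knows the order, but its random embeddings do not tell it the role of each symbol. We assume only one of these two symmetries.

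Symmetry has been used to prove lower bounds on sample size [16, 12], a superpolynomial gap between convolutional and fully connected networks [14], and the hardness of particular Boolean functions [1]. For compositional tasks, Marchetti et al. [15] compare the sizes of networks that multiply group elements. Wei [19] derives a limitation of transformers from the $\mathrm{NC}^1$-hardness of tree evaluation, assuming $\mathrm{TC}^0\ne\mathrm{NC}^1$. These results concern chosen targets or architectures. Ours apply to *every* concept that depends on the structure, including one as simple as "node $b$ lies below node $a$":

1. Every structural concept needs $2^{\Omega(\sqrt L)}$ noisy gradient steps in flat form (Theorem 4.2). This is unconditional, and the exponent $1/2$ cannot be improved (Theorem 4.4).
2. Under the learning with errors assumption, every symmetric polynomial-time learner fails, including plain stochastic gradient descent (Theorem 4.3).
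3. Even with explicit brackets, a recurrent network trained from random weights falls to chance level on a fixed family of large trees (Theorem 4.5).
4. For finite-state concepts there is a dichotomy. Trees always need a constant number of steps. Prefix strings need a constant number if the concept is not structural, and exponentially many otherwise (Corollary 4.3).

The main tool is a bracket word of length $O(k^2)$ whose parse evaluates an arbitrary symmetric function of $k$ bits, and which can be placed inside any structural concept. The quadratic tests behind it, and their use with lattice cryptography, follow the work of Klivans and Sherstov on intersections of halfspaces [9, 10]. As in [6], "easy" means easy for every choice of examples. Our hard distributions are explicit, but they are constructed for the purpose.

## 2 Networks and learners for data structures

An instance is an ordered rooted tree. Each node carries either a *relevant* label from a fixed finite set $\Sigma$ or a *clutter* name from a disjoint finite set. The *core* of a tree is the ordered forest obtained by deleting every clutter node and putting its children in its place. A *concept* is any map $c$ from forests over $\Sigma$ to $\{-1,1\}$. The target $d$ of a tree is the value of $c$ on its core.

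**Definition 2.1** *A concept is* sequential *if it agrees on any two forests with the same pre-order sequence of labels, and* structural *otherwise. It is* regular *if, for each $o$, a finite bottom-up automaton that treats all clutter names alike computes the target on trees of outdegree at most $o$.*

A recursive network with $n$ units computes
$$x_v=\tanh\Big(\sum_{k=1}^o A(k)\,x_{v[k]}+Bu_v\Big),\qquad y=\tanh(C'x_{\rm root}).$$
Here $u_v$ is a one-hot code of the label, $v[k]$ is the $k$-th child, and a missing child has state zero. A recurrent network is the case $o=1$, with the last symbol of the string at the root.

We consider two flat representations. Both determine the tree.

- In the **bracket string**, a node labeled $a$ is written as the symbol $(_a$, followed by the strings of its subtrees and by the symbol $)$.
- The **prefix string** lists the nodes in pre-order, using symbols that determine the outdegree. A relevant node is written as the pair of its label and outdegree. There are $m$ clutter names for leaves and $m$ for nodes with two children.

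When a fixed length is needed, strings are padded to length $L$. Symbols are one-hot coded.

A learner is a randomized procedure that accesses a distribution $\mathcal D$ of examples $(w,d)$ and returns a hypothesis $h$ with values in $[-1,1]$. Its *advantage* is $\mathbb E[d\,h(w)]$, averaged also over the run. Guessing has advantage $0$ and perfect prediction has advantage $1$.

**Definition 2.2** *A learner is* position-symmetric *if, for every permutation $\gamma$ of the $L$ positions, the hypothesis learned from $\gamma\mathcal D$ is distributed as $h\circ\gamma^{-1}$, where $h$ is learned from $\mathcal D$. It is* name-symmetric *if this holds for every permutation of the $2m$ clutter names. A* symmetric flat learner *is a position-symmetric learner for bracket strings or a name-symmetric learner for prefix strings.*

Gradient descent, its stochastic version, momentum and Adam all commute with permutations of the weights. With any of them, a fully connected network with i.i.d. first-layer weights is position-symmetric. So is an unmasked transformer whose only positional information is a table of i.i.d. initialized embeddings. Any network that reads symbols through i.i.d. initialized embeddings is name-symmetric, whatever follows the embedding layer. Our lower bounds allow the learner to know the concept and to know which symbols are clutter.

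**Definition 2.3** *A* gradient learner *with noise $\tau$ works in $T$ steps. At each step it uses its random bits and earlier answers to choose a map $\phi(w,d)$ into the unit ball of some $\mathbb R^p$. It receives $\mathbb E_{\mathcal D}\phi$ plus independent $N(0,\tau^2I)$ noise.*

Taking $\phi$ to be the clipped gradient of the loss gives the noisy gradient descent of [2, 1]. There is no restriction on the architecture, the loss, the step size or the number $p$ of weights.

## 3 The one-or-two learning task

This section introduces an artificial task and shows that every structural concept contains it.

Write $\uparrow$ and $\downarrow$ for opening and closing brackets. The *height* of a word is its number of $\uparrow$ minus its number of $\downarrow$. A word is *balanced* if it has height zero and no prefix has negative height. Such a word describes a forest, with one tree for each return to height zero. The task is to decide whether there are one or two trees.

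For $z\in\{0,1\}^k$, let $|z|$ be the number of ones. A *form* is one of the functions $z_i$ or $z_i\oplus z_j$ with $i<j$. A *literal* is a form or its complement. A *template* is a word whose positions hold $\uparrow$, $\downarrow$ or a literal. Given $z$, a literal is read as $\uparrow$ if its value is $1$ and as $\downarrow$ otherwise.

**Lemma 3.1** *For every $k\ge2$ and $G\subseteq\{0,\dots,k\}$ there is a template $W$ of length at most $98k^2$ with the following properties.*

1. *Its first and last letters are constant, and its literals can be matched in complementary pairs.*
2. *$W(z)$ is balanced for every $z$. It describes two trees if $|z|\in G$, and one tree otherwise.*
3. *Every node of this forest has at most two children.*

*Proof.* Put $t=|z|$, and let $g_j$ be $1$ if $j\in G$ and $0$ otherwise. The *block* of a literal $b$ is the word $\uparrow\uparrow b\uparrow$. It raises the height by $2+2b$ and stays strictly above its starting height. The template is
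$$W=R_0\downarrow^{\ell_0}R_1\downarrow^{\ell_1}\cdots R_k\downarrow^{\ell_k}R_{k+1}\downarrow^{\ell_{k+1}},$$
where each $R_j$ is a run of blocks. We arrange that, for $0\le j\le k$, the height after the $j$-th descent is
$$h_j=4(t-j)^2+2-2g_j. \tag{1}$$

The run $R_0$ has $2k$ blocks for each $z_i$ and two blocks for the complement of each $z_i\oplus z_j$. This makes $3k^2-k$ blocks. Exactly $t(k-t)$ of the forms $z_i\oplus z_j$ equal $1$, so the literals sum to
$$2kt+k(k-1)-2t(k-t)=2t^2+k(k-1).$$
Thus $R_0$ rises by $4t^2+8k^2-4k$, and $\ell_0=8k^2-4k-2+2g_0$ gives (1) for $j=0$.

For $1\le j\le k$, the run $R_j$ has four blocks for the complement of each $z_i$, and rises by $16k-8t$. Equation (1) requires
$$h_j-h_{j-1}=-8t+8j-4-2g_j+2g_{j-1}.$$
We therefore take $\ell_j=16k-8j+4+2g_j-2g_{j-1}$. All these lengths are positive, even and independent of $z$.

So far there are $\nu=7k^2-k$ blocks. For each of them, $R_{k+1}$ has one block of the complementary literal. This gives property 1. All runs together rise by exactly $6\nu$, so the height after $R_{k+1}$ is independent of $z$. We take it as $\ell_{k+1}$. The total length is $8\nu+6\nu\le98k^2$.

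The height is never negative. Between the two ends of the word it can vanish only after a descent, and $h_j=0$ exactly when $j=t\in G$. This gives property 2.

Call a factor $\downarrow\uparrow$ a *valley*. A valley at positive height lies between two consecutive children of one node, and its height is the depth of that node, counting roots as depth $1$. We must show that no node owns two valleys.

All blocks start at even height. A valley inside a block therefore has odd height, and it belongs to the node opened by the first letter of that block. Distinct valleys of this kind have distinct owners. The remaining valleys have the even heights $h_j$. If $h_j=h_{j'}$ with $j<j'$, then $|t-j|=|t-j'|$ by (1). Hence $j<t<j'$ and $h_t\le2<h_j$, so the owner of the first valley is closed before the second. ∎

Write $a(F)$ for the tree whose root is labeled $a$ and whose subtrees form the forest $F$. A *context* $K[\cdot]$ is a forest with one leaf replaced by a hole, into which a forest can be inserted.

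**Lemma 3.2** *If $c$ is structural, there are a context $K$, a label $a$, a forest $F$ and a tree $R$ such that*
$$c(K[a(F\,R)])\ne c(K[a(F)\,R]). \tag{2}$$

*Proof.* The move from $a(F\,R)$ to $a(F)\,R$ turns the last child of a node into its next sibling. It preserves the pre-order sequence and lowers the sum of the depths. Repeating it turns any forest into the forest of isolated nodes with the same sequence. A concept invariant under all such moves is therefore sequential. ∎

**Lemma 3.3** *Let $c$ be structural. There are constants $o_c,L_c$ such that the following holds in either flat representation, with $m\ge k^2$ in the prefix case. For every $k\ge2$ and $g:\{0,\dots,k\}\to\{-1,1\}$ there are trees $\mathcal T(z)$, $z\in\{0,1\}^k$, of outdegree at most $o_c$, whose strings $w(z)$ have a common length at most $98k^2+L_c$, and:*

1. *the target of $\mathcal T(z)$ is $g(|z|)$;*
2. *for every $s\in\{0,1\}^k$ there is a permutation $\gamma_s$ such that $\gamma_sw(z)=w(z\oplus s)$ for all $z$. It permutes positions in the bracket case and clutter names in the prefix case.*

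*The string $w(z)$ is computable in polynomial time from $z$ and $g$.*

*Proof.* Take $K,a,F,R$ from Lemma 3.2. Join the components of $K$ by binary clutter nodes, obtaining a tree with one hole. Apply Lemma 3.1 with
$$G=\{j: g(j)=c(K[a(F)\,R])\},$$
and write $W(z)={\uparrow}V{\downarrow}$. If $|z|\notin G$, then $V$ is balanced. Otherwise $V=V_1{\downarrow\uparrow}V_2$ with $V_1,V_2$ balanced. For property 1 it suffices to fill the hole with a single tree whose core is $a(F\,R)$ in the first case and $a(F)\,R$ in the second. Below, $F$ and $R$ also denote their strings.

*Bracket strings.* Let $e$ be a clutter name, and write $\uparrow$ as $(_e$ and $\downarrow$ as $)$. Fill the hole with
$$(_e\ (_a\ F\ V\ R\ )\ ).$$
If $V$ is balanced, $R$ is the last child of $a$. Otherwise $a$ is closed just after $V_1$, and $R$ lies in a clutter sibling of $a$. The cores are as required.

Let $\gamma_s$ exchange the two positions of each complementary pair whose form $\lambda$ satisfies $\lambda(s)=1$. These positions hold opposite letters, so both letters are reversed. Since $\lambda(z\oplus s)=\lambda(z)\oplus\lambda(s)$, property 2 follows.

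*Prefix strings.* Reserve a binary name $\mathsf b_\lambda$ and a leaf name $\mathsf l_\lambda$ for each form $\lambda$, and one more pair $\mathsf b_0,\mathsf l_0$. This uses $k+\binom k2+1\le k^2$ pairs. Write constant letters $\uparrow,\downarrow$ as $\mathsf b_0,\mathsf l_0$. Write a literal with form $\lambda$ as $\mathsf b_\lambda$ if its value is $1$, and as $\mathsf l_\lambda$ otherwise. The nodes joining $K$ are named $\mathsf b_0$. If $F$ has $f$ trees, fill the hole with
$$\mathsf b_0\ \ (a,f+1)\ \ F\ \ V\ \ R\ \ \mathsf l_0 .$$

A string is the prefix string of a tree exactly when the running sum of (outdegree $-\,1$) first reaches $-1$ at its end. So a balanced word followed by the string of a tree is again the string of a tree. If $V$ is balanced, the last subtree of $a$ is $VR$, and the core is $a(F\,R)$. Otherwise the last subtree of $a$ is $V_1{\downarrow}$, and the second subtree of the initial $\mathsf b_0$ is ${\uparrow}V_2R\,\mathsf l_0$. The core is then $a(F)\,R$.

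Finally, let $\gamma_s$ exchange $\mathsf b_\lambda$ with $\mathsf l_\lambda$ whenever $\lambda(s)=1$. This gives property 2. ∎

## 4 Conditions for efficient learning

We first treat the structured representation, where regularity is enough. We then show that flat learning also requires the concept to be sequential.

### 4.1 Conditions for structured representations

This subsection combines two known ideas: stable encodings of tree automata in sigmoidal networks [5], and the use of random automata as features [11].

**Lemma 4.1** *Suppose the examples have features $x\in[-1,1]^n$, and $d\,C_*'x\ge1$ always holds for some $C_*$ with $\|C_*\|\le\rho$. Run gradient descent from $C=0$ on $\mathcal E(C)=\mathbb E\ln(1+e^{-2dC'x})$, using either one fresh example per step or noisy gradients with $\tau\le1$. After $\mathrm{poly}(n,\rho,1/\varepsilon)$ steps, the average iterate $\bar C$ gives a hypothesis $\tanh(\bar C'x)$ of advantage at least $1-\varepsilon$.*

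*Proof.* Each example has a gradient of norm at most $2\sqrt n$. After rescaling the queries, both kinds of gradient estimate are unbiased, with second moment at most $8n^2$. Put $C_\circ=\frac12\ln(4/\varepsilon)\,C_*$, so that $\mathcal E(C_\circ)\le\varepsilon/4$. With step size $\eta$, convexity gives
$$\mathbb E\|C_{t+1}-C_\circ\|^2\le\mathbb E\|C_t-C_\circ\|^2-2\eta\,\mathbb E[\mathcal E(C_t)-\mathcal E(C_\circ)]+8\eta^2n^2 .$$
Summing yields $\mathbb E\,\mathcal E(\bar C)\le\varepsilon/4+\|C_\circ\|^2/(2\eta T)+4\eta n^2$. This is at most $\varepsilon/2$ for $\eta=\varepsilon/(32n^2)$ and polynomial $T$. Now use $1-\tanh u\le2\ln(1+e^{-2u})$. ∎

**Lemma 4.2** *Let a finite automaton compute the target on trees of outdegree at most $o$. For some $n_0$ there are a vector $C_*$ and a nonempty open set of weights $(A,B)$ with $n_0$ units such that $d\,C_*'x_{\rm root}\ge1$ on all these trees.*

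*Proof.* Use one unit $x^\pi$ for each tuple $\pi=(a,p_1,\dots,p_o)$, where $a$ is a label and each $p_k$ is a state or "missing". Add one unit $x^0$. Ideally $x^0=1$, and $x^\pi$ is $1$ if the node and its children match $\pi$ and $-1$ otherwise.

Let $\delta$ be the transition function. On ideal states, the indicator that a child has state $p$ is $\sum_{\delta(\pi)=p}(x^\pi+x^0)/2$. The indicator that it is missing is $1-x^0$. The constant $1$ is the sum of the input coordinates. Hence the number $\mu_\pi$ of matching components of $\pi$ is a linear function of the input and the children's states.

Give unit $\pi$ the net input $\theta(2\mu_\pi-2o-1)$ and unit $0$ the net input $\theta$. On ideal states these have the right sign and modulus at least $\theta$. There is also a linear function $C_*'x$ equal to $2d$ on ideal root states.

Choose $\zeta>0$ so that state errors of at most $\zeta$ per coordinate change net inputs by at most $\theta/2$, and change $C_*'x$ by at most $1$. This choice does not depend on $\theta$. Then choose $\theta$ with $\tanh(\theta/2-1)\ge1-\zeta$. All weights close enough to these change each net input by at most a further $1$. By induction from the leaves, every state is within $\zeta$ of its ideal value. ∎

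**Theorem 4.1 (structured learning)** *For all $\Sigma,o,q,\varepsilon$ there are a randomly initialized recursive network and a number $T$ with the following property. Let the target be computed by any $q$-state automaton that treats clutter names alike. Under every distribution on trees of outdegree at most $o$, $T$ steps of stochastic or noisy gradient descent on the output weights reach advantage $1-\varepsilon$. Neither $T$ nor the network depends on the size of the trees or the number of names.*

*Proof.* Give all clutter names the same input vector. There are finitely many automata to consider, and Lemma 4.2 uses the same $n_0$ for all of them. So there is $p_0>0$ such that, for each automaton, standard Gaussian weights fall in its open set with probability at least $p_0$.

Take $\lceil p_0^{-1}\ln(4/\varepsilon)\rceil$ independent groups of $n_0$ units, with no connections between groups. With probability at least $1-\varepsilon/4$ some group falls in the open set. In that event apply Lemma 4.1 with $\varepsilon/2$. The opposite event lowers the advantage by at most $\varepsilon/2$. ∎

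The constants are very large. Under cryptographic assumptions, a polynomial dependence on $q$ is impossible even for $o=1$ [7].

**Corollary 4.1** *If $c$ is regular and sequential, a name-symmetric recurrent network learns it from either kind of string in a number of steps independent of $L$ and $m$.*

*Proof.* The value of $c$ on a forest equals its value on the chain with the same pre-order sequence. On chains a tree automaton is a word automaton, and regular languages are closed under reversal. So a finite automaton computes the target by reading the string from left to right and ignoring all but the relevant symbols. Apply Theorem 4.1 with $o=1$. ∎

### 4.2 Conditions for flat representations

The next lemma is the comparison with random labels used in [2, 1].

**Lemma 4.3** *Let $x$ be a random input, and let $f_s$ be a finite family of $\pm1$-valued functions such that*
$$\mathbb E_s\big(\mathbb E_x f_s(x)\psi(x)\big)^2\le\mu\,\mathbb E_x\psi(x)^2\quad\text{for every real }\psi. \tag{3}$$
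*Let $\mathcal D_s$ be the law of $(w(x),f_s(x))$. For every gradient learner, the average over $s$ of its advantage on $\mathcal D_s$ is at most $\sqrt\mu\,(1+\sqrt T/\tau)$.*

*Proof.* Let $P_s$ be the law of the learner's random bits and answers on $\mathcal D_s$. Let $P_*$ be that law when the label is an independent fair sign.

For a query $\phi$, the two expected answers differ by $\mathbb E_xf_s\psi$, where $\psi(x)=\frac12(\phi(w(x),1)-\phi(w(x),-1))$ has norm at most $1$. Applying (3) to each coordinate gives $\mathbb E_s\|\mathbb E_xf_s\psi\|^2\le\mu$. Under $P_*$ the queries do not depend on $s$. The chain rule for relative entropy therefore gives
$$\mathbb E_s\,\mathrm{KL}(P_*\|P_s)\le T\mu/(2\tau^2).$$
By Pinsker's inequality, the average total variation distance is at most $\sqrt{T\mu}/(2\tau)$.

Under $P_*$ the hypothesis is independent of $s$, so by (3) its average correlation with $f_s$ is at most $\sqrt\mu$. Passing to $P_s$ adds at most twice the total variation distance. ∎

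**Theorem 4.2 (cost of flattening)** *Let $c$ be any structural concept. Let $k\ge 2$ be even, $L\ge98k^2+L_c$ and, for prefix strings, $m\ge k^2$. In either representation there is a distribution on trees of outdegree at most $o_c$ on which every symmetric flat gradient learner has advantage at most*
$$2^{-k/2}\big(1+\sqrt T/\tau\big).$$
*In particular, a constant advantage requires $T/\tau^2\ge2^{\Omega(\sqrt L)}$, taking $m=L$ in the prefix case.*

*Proof.* Apply Lemma 3.3 with $g(t)=(-1)^{t(t-1)/2}$. Put $f_s(x)=g(|x\oplus s|)$, and let $\mathcal D_s$ be the law of $(w(x),f_s(x))$ for uniform $x$. Then $\mathcal D_0$ is correctly labeled by $c$, and $\mathcal D_s=\gamma_s\mathcal D_0$. By symmetry, the learner has the same advantage on every $\mathcal D_s$.

We have $f_s(x)=(-1)^{\Phi(x+s)}$, where $\Phi(x)=\sum_{i<j}x_ix_j$ over $\mathbb F_2$. Put $u=s+s'$. The function $\Phi(x+s)+\Phi(x+s')$ is affine in $x$, and the coefficient of $x_i$ is $|u|+u_i$ modulo $2$. Since $k$ is even, these coefficients all vanish only for $u=0$. Thus the $2^k$ functions $f_s$ are orthonormal. Bessel's inequality gives (3) with $\mu=2^{-k}$, and Lemma 4.3 applies. ∎

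The difficulty of sequential representations was attributed in [6] mainly to long-term dependencies [3]. The next result shows an obstacle that is present even on very short strings.

**Corollary 4.2** *Let $c$ be structural, $k,M\ge2$ and $m\ge k^2M^2$. There is a distribution on trees with $O(k^2)$ nodes on which every name-symmetric gradient learner for prefix strings has advantage at most $M^{-k/2}(1+\sqrt T/\tau)$. Hence the cost is superpolynomial in $m$ as soon as the size of the trees tends to infinity, however slowly.*

*Proof.* Use the construction of Lemma 3.3 with $g(t)=(-1)^t$. Reserve $M$ pairs of names for each $z_i$, and $M^2$ pairs for each $z_i\oplus z_j$. For $r\in\{1,\dots,M\}^k$, let $w(r,z)$ use pair $r_i$ for $z_i$ and pair $(r_i,r_j)$ for $z_i\oplus z_j$. Take $r$ and $z$ uniform.

For $s\in\{0,1\}^{k\times M}$, put $s_r=(s_{i,r_i})_{i\le k}$. Exchange the names in pair $r_i$ of $z_i$ if $s_{i,r_i}=1$, and those in pair $(r_i,r_j)$ if $s_{i,r_i}\ne s_{j,r_j}$. This permutation sends $w(r,z)$ to $w(r,z\oplus s_r)$. The transformed target is $f_s(r,x)=(-1)^{|x|+|s_r|}$.

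For uniform $s$, the $M^k$ signs $(-1)^{|s_r|}$ are pairwise uncorrelated. So the left side of (3) equals
$$M^{-k}\,\mathbb E_r\big(\mathbb E_x(-1)^{|x|}\psi(r,x)\big)^2,$$
and (3) holds with $\mu=M^{-k}$. Conclude as in Theorem 4.2. ∎

To remove the noise we use Regev's public-key cryptosystem [17]. For a security parameter $\nu$ it has a modulus $Q=\mathrm{poly}(\nu)$. The secret key $\kappa$ and the ciphertext $\alpha$ of one bit can be written as vectors in $\{0,\dots,Q-1\}^{\nu+1}$. Decryption is a fixed function of $\sum_i\alpha_i\kappa_i \bmod Q$, and it errs with negligible probability. If learning with errors (LWE) is hard for the parameters of [17], no polynomial-time algorithm given the public key predicts an encrypted random bit with nonnegligible advantage.

**Theorem 4.3 (arbitrary training rules)** *Assume that LWE is hard, let $c$ be structural, and take $m=L$ in the prefix case. Consider a symmetric flat learner that receives independent examples, runs in time polynomial in $L$, and returns a hypothesis that can be evaluated in polynomial time. It cannot reach advantage $1/\mathrm{poly}(L)$ under every distribution on trees of outdegree at most $o_c$ with strings of length at most $L$.*

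*Proof.* Define bit vectors of length $k'=(\nu+1)Q^2$ by $X_{iuv}=[u\le\alpha_i]$ and $S_{iuv}=[v\le\kappa_i]$, for $1\le u,v\le Q$. Then $\langle X,S\rangle=\sum_i\alpha_i\kappa_i$. With bars denoting complements, put $x=(X,\bar X,0)$ and $s=(S,0,\bar S)$, of length $k=3k'$. Then
$$|x\oplus s|=2k'-2\langle X,S\rangle .$$
So decryption, written as a sign, is $g(|x\oplus s|)$ for a public function $g$. Here $x$ depends only on the ciphertext and $s$ only on the secret key. Apply Lemma 3.3 to $g$, with $L=98k^2+L_c$.

We now follow Kearns and Valiant [7]. Use the public key to encrypt random signs $d$, and give the learner the examples $(w(x),d)$. Except with negligible probability, all these labels equal $g(|x\oplus s|)$. Up to that error, the examples are therefore drawn from $\gamma_s\mathcal D$, where $\mathcal D$ is the law of $(w(x\oplus s),g(|x\oplus s|))$.

For every pair of keys, $\mathcal D$ is correctly labeled by $c$. A learner as in the statement would have advantage $1/\mathrm{poly}(L)$ on $\mathcal D$, and by symmetry on $\gamma_s\mathcal D$. Guessing $+1$ with probability $(1+h(w(x)))/2$ would then break the cryptosystem. ∎

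**Example 4.1** In the cop task of [6], a figure is a tree of blocks. The concepts "has a hat" and "has a skirt" are sequential. With one-hot coding they are even linearly separable in flat form, since one can add the coordinates of that block over all positions. The concept "the sign is attached, possibly through irrelevant blocks, to the raised arm" is regular and structural. It needs constantly many steps on trees and exponentially many on strings.

**Example 4.2** The problem $\mathcal P(\texttt{out-degree})$ of [6] asks whether some node has three children. It involves no clutter, but Lemma 3.1 applies directly. In the tree ${\uparrow\uparrow\downarrow}W(z){\downarrow}$, the root has three children if $|z|\in G$ and two otherwise. All other nodes have at most two. The proofs of Theorems 4.2 and 4.3 for bracket strings therefore hold unchanged. On trees the problem has a two-state automaton, so Theorem 4.1 applies.

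### 4.3 The optimal exponent

Let $c_{\rm path}$ be positive when all relevant nodes lie on one path from the root. It is regular. It is also structural, since it separates $a(a)$ from $a\,a$. The next proof uses the Chebyshev method of [8].

**Theorem 4.4** *Fix $o$ and $\varepsilon$, and allow at most $2L$ clutter names. In either representation, a symmetric flat gradient learner with $\tau=1$ learns $c_{\rm path}$ with advantage $1-\varepsilon$, under every distribution, in time $2^{O(\sqrt L\log^2L)}$.*

*Proof.* Let $I_p$ indicate that position $p$ starts a relevant node. For $p\le q$, define $H_{pq}$ as follows. In a bracket string it is the height of the factor from $p$ to $q$, minus $1$. In a prefix string it is the sum of (outdegree $-\,1$) over that factor. Both $I_p$ and $H_{pq}$ are affine in the one-hot inputs.

Suppose nodes start at $p<r$. If the second is a descendant of the first, then $H_{pq}\in[0,L]$ for all $p\le q<r$. Otherwise $H_{pq}\le-1$ for some such $q$.

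Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$, and put
$$\Pi(u)=\frac{\mathrm{Ch}_j(1-2u/L)}{\mathrm{Ch}_j(1+2/L)},\qquad P=\sum_{p\le q<r}I_pI_r\,\Pi(H_{pq})^2 .$$
Then $\Pi\ge1$ on $(-\infty,-1]$. Since $\mathrm{Ch}_j(1+2/L)\ge\frac12(1+2/\sqrt L)^j$, some $j=O(\sqrt L\log L)$ gives $|\Pi|\le L^{-2}$ on $[0,L]$. Hence $P\le1/L$ on positive examples and $P\ge1$ on negative ones. For $L\ge4$ this gives $d\,(2-4P)\ge1$.

The polynomial $2-4P$ has degree at most $2j+2$ in $O(L^2)$ inputs, and its coefficient vector has norm $L^{O(j)}$. Apply Lemma 4.1 with all monomials of degree at most $2j+2$ as features. This learner is symmetric under every permutation of the inputs and takes time $L^{O(j)}$. ∎

### 4.4 Conditions for generalization to larger trees

A learner that knows both the order of the positions and the meaning of the brackets can parse. No bound for all architectures is possible in that case. For recurrent networks, however, the same class of concepts marks the limit of generalization.

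Noise in the states is known to confine recurrent networks to regular languages [13]. Here the computation is exact, and only the weights are random. The distribution below is of the kind used to bound the discrepancy of the greater-than function [18].

**Theorem 4.5** *Let $c$ be structural, and suppose there are at least two clutter names. There are distributions $\mathcal D_N$ on trees with $O(N)$ nodes such that the following holds. Let a recurrent network of any fixed size read unpadded bracket strings, and let its weights be drawn from any law with a density. For every $\varepsilon>0$, the probability that its advantage on $\mathcal D_N$ is at least $\varepsilon$ tends to zero as $N\to\infty$. The same is true if the output is replaced by its sign.*

*Proof.* Let $e,e'$ be clutter names. Join the components of $K$ using $e$. For $1\le i,j\le N$, fill the hole with
$$(_e^{\,N-i}\ \ (_a\ F\ \ (_e^{\,i}\ \ (_{e'}\ )\ \ )^{\,j}\ R\ \ )^{\,N+1-j},$$
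where exponents denote repetition. The core of this tree is $a(F\,R)$ if $j\le i$, and $a(F)\,R$ otherwise. By (2), the target is the sign of $i-j+\frac12$, up to one fixed change of sign.

Give $(i,j)$ probability $Z^{-1}|i-j+\frac12|^{-1}$. The terms with $j\le i$ show that $Z\ge\ln N!\ge\frac12N\ln N$.

Let $\beta\in\mathbb R^n$ be the column of $B$ for the symbol $(_{e'}$, and fix all other weights. This symbol occurs once. The string before it depends only on $i$, and the string after it only on $j$. So the output has the form $\Psi_j(\xi_i+\beta)$, where $|\Psi_j|\le1$ and $\|\xi_i\|_\infty\le r$ for some $r$ independent of $N$. The advantage is
$$\pm\frac1Z\sum_{i,j}\frac{\Psi_j(\xi_i+\beta)}{i-j+\frac12}.$$

The numbers $1/(l+\frac12)$, $l\in\mathbb Z$, are the Fourier coefficients of a function of constant modulus $\pi$. This gives Hilbert's inequality
$$\Big|\sum_{i,j}\frac{u_iv_j}{i-j+\frac12}\Big|\le\pi\|u\|\,\|v\|.$$
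Let $S$ be the set of $\beta\in[-b,b]^n$ with advantage at least $\varepsilon$. Integrate over $S$, and substitute $y=\xi_i+\beta$ in each term:
$$\varepsilon\,\mathrm{vol}(S)\le\frac1Z\int_{[-b-r,b+r]^n}\Big|\sum_{i,j}\frac{\mathbf 1_S(y-\xi_i)\,\Psi_j(y)}{i-j+\frac12}\Big|\,dy\le\frac{2\pi(2b+2r)^n}{\ln N}.$$
By Fubini's theorem, the weights in any fixed box that have advantage at least $\varepsilon$ form a set whose volume tends to zero. The claim follows for every law with a density. ∎

Training does not avoid this conclusion. Start from weights with a density, and make finitely many gradient steps on the quadratic error of finite batches. Each step is an analytic map. Its Jacobian determinant at the origin is a polynomial in the learning rate $\eta$, equal to $1$ at $\eta=0$. There are countably many batches, so for all but countably many $\eta$ no such determinant vanishes identically in the weights. Each step is then a local diffeomorphism outside a null set, and preimages of null sets are null. There are also only countably many finite sequences of batches. The trained weights therefore have a density, however the batches and the stopping time are chosen.

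**Corollary 4.3 (dichotomy)** *For a regular concept $c$, the following are equivalent.*

1. *$c$ is sequential.*
2. *For every $o$ and $\varepsilon$, a name-symmetric gradient learner with $\tau=1$ reaches advantage $1-\varepsilon$ from prefix strings, under every distribution, in a number of steps independent of $L$ and $m$.*
3. *For every $o$, a name-symmetric gradient learner reaches advantage $1/2$ from prefix strings, under every distribution, with $m=L$ and $T/\tau^2=2^{o(\sqrt L)}$.*
4. *With two clutter names, some recurrent architecture classifies all bracket strings correctly on a set of weights of positive measure.*

*Proof.* Corollary 4.1 gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and Theorem 4.2 gives $3\Rightarrow1$. For $1\Rightarrow4$, apply Lemma 4.2 to the word automaton of Corollary 4.1. The margin allows the output weights to vary in an open set as well. For $4\Rightarrow1$, apply Theorem 4.5 to the uniform law on a bounded set of correct weights of positive measure. ∎

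## 5 Conclusions

We have proved a precise form of the conjecture of [6] and identified the concepts to which it applies. When trees may contain irrelevant nodes, a single pair of forests that have the same label sequence and different classes makes flat learning exponentially slow for symmetric gradient learners. For regular concepts in prefix notation there is no intermediate case: the number of steps is either constant or $2^{\Omega(\sqrt L)}$. On trees it is always constant.

Three questions remain. The first is what happens under typical rather than worst-case distributions. The second is which sequential concepts fully connected networks can learn, since for them we have shown only that being sequential is necessary. The third is when training the recursive weights reduces the large constants of Theorem 4.1.

## REFERENCES

[1] E. Abbe and E. Boix-Adserà, 'On the non-universality of deep learning: quantifying the cost of symmetry', in *NeurIPS*, (2022).

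[2] E. Abbe and C. Sandon, 'On the universality of deep learning', in *NeurIPS*, (2020).

[3] Y. Bengio, P. Simard, and P. Frasconi, 'Learning long-term dependencies with gradient descent is difficult', *IEEE Trans. on Neural Networks*, **5**(2), (1994).

[4] S. R. Bowman, C. D. Manning, and C. Potts, 'Tree-structured composition in neural networks without tree-structured architectures', arXiv:1506.04834, (2015).

[5] R. C. Carrasco and M. L. Forcada, 'Simple strategies to encode tree automata in sigmoid recursive neural networks', *IEEE Trans. on Knowledge and Data Engineering*, **13**(2), (2001).

[6] M. Gori, P. Frasconi, and A. Sperduti, 'Learning efficiently with neural networks: A theoretical comparison between structured and flat representations', in *Proc. ECAI*, (2000).

[7] M. Kearns and L. Valiant, 'Cryptographic limitations on learning Boolean formulae and finite automata', *J. ACM*, **41**(1), (1994).

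[8] A. R. Klivans, R. O'Donnell, and R. A. Servedio, 'Learning intersections and thresholds of halfspaces', *J. Comput. Syst. Sci.*, **68**(4), (2004).

[9] A. R. Klivans and A. A. Sherstov, 'Unconditional lower bounds for learning intersections of halfspaces', *Machine Learning*, **69**, (2007).

[10] A. R. Klivans and A. A. Sherstov, 'Cryptographic hardness for learning intersections of halfspaces', *J. Comput. Syst. Sci.*, **75**(1), (2009).

[11] L. Kontorovich and B. Nadler, 'Universal kernel-based learning with applications to regular languages', *J. Machine Learning Research*, **10**, (2009).

[12] Z. Li, Y. Zhang, and S. Arora, 'Why are convolutional nets more sample-efficient than fully-connected nets?', in *ICLR*, (2021).

[13] W. Maass and P. Orponen, 'On the effect of analog noise in discrete-time analog computations', *Neural Computation*, **10**(5), (1998).

[14] E. Malach and S. Shalev-Shwartz, 'Computational separation between convolutional and fully-connected networks', in *ICLR*, (2021).

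[15] G. L. Marchetti, D. Kunin, A. Myers, F. Acosta, and N. Miolane, 'Sequential group composition: A window into the mechanics of deep learning', arXiv:2602.03655, (2026).

[16] A. Y. Ng, 'Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance', in *ICML*, (2004).

[17] O. Regev, 'On lattices, learning with errors, random linear codes, and cryptography', *J. ACM*, **56**(6), (2009).

[18] S. Srinivasan and A. Yehudayoff, 'The discrepancy of greater-than', preprint, (2023).

[19] Z. Wei, 'On the computational complexity of structural generalization', arXiv:2607.19573, (2026).
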